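\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Minimal element theorems and two forbidden subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal element theorem of Hamel and Z\u{a}linescu, known for metric
spaces, holds in a sequentially complete uniform space if and only if the
space contains neither the ordinal space $\omega_1$ nor the one-point
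compactification of an uncountable discrete set. We prove this as a case of a
criterion for all separated uniform spaces. In metric spaces we weaken the
assumption that decreasing sequences are Cauchy. As applications, we
characterize the spaces in which Ekeland's principle holds for arbitrary
families of pseudometrics and for set relations.
\end{abstract}

\section{Introduction}

Ekeland's variational principle \cite{Eke} can be read as a statement about
the relation
\[
x\preceq x'\quad:\Longleftrightarrow\quad f(x)+d(x,x')\le f(x').
\]
If $(X,d)$ is complete and $f:X\to\R$ is lower semicontinuous and bounded
below, then every decreasing sequence is Cauchy and has a lower bound. These
two facts alone produce minimal points. Hamel and Z\u{a}linescu
\cite[Th.~3.7]{HZ} gave this observation the following form, on which their
variational principles rest. Let $X$ be a metric space and let
$\cA\subset X\times Z$ be preordered so that every decreasing sequence has
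Cauchy first components and a lower bound. Then below each element of $\cA$
there is one which shares its first component with all its predecessors.

Both the hypothesis and the conclusion make sense in any uniform space. The
results of this kind known to us use one of three additional devices.

The first is a countable structure on $X$. This may be a metric, as in
\cite{DHM,LiuNg,HZ}, or a sequence of pseudometrics, as in Turinici's gauge
principles \cite{TurG}. Turinici points out that his ordering principle does
not extend, in general, beyond the countable case.

The second is one monotone real function which controls all entourages at
once, so that the Brezis--Browder principle \cite{BB} applies. Results of this
type go back to Br{\o}ndsted \cite{Bro}; see \cite{HL,TurF,Cob} and, recently,
\cite[Th.~3.4]{Kam}. They need no countability assumption on $X$, but they
concern special preorders.

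The third is to impose the assumptions on nets or chains of arbitrary length
and to use Zorn's lemma; see \cite{Val,Miz,Ham}. Assumptions on sequences are
then no longer enough.

In this note we determine exactly when none of these devices is needed. There
are only two obstructions (Theorem \ref{t-main}, Corollary \ref{c-seq}), and
the same criterion tells how long the chains must be when sequences do not
suffice. For the principle of Dancs--Heged\"{u}s--Medvegyev and Liu--Ng only
one obstruction remains (Theorem \ref{t-top}). We also improve
\cite[Th.~3.7]{HZ} within metric spaces: in the separable case, for instance,
the Cauchy property can be replaced by the absence of two distinct cluster
points (Corollary \ref{c-metric}). The last section gives the corresponding
characterizations for Ekeland's principle, together with a stronger minimality
conclusion for set relations.

Proving the existence of minimal elements by excluding uncountable
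well-ordered chains is an old idea; see \cite{GZ,HeiLak}. Our contribution is
the identification of the spaces in which such chains can occur.

\section{Preliminary Notions and Results}

We use the axiom of choice. All uniform spaces are separated. For a uniform
space $X$, we write $\cU$ for the set of symmetric entourages and
$\widehat X$ for the completion. A set $P\subset X$ is $U$--small if
$P\times P\subset U$. A \emph{copy} of a space is a subspace homeomorphic to
it.

The letter $\kappa$ denotes a regular uncountable cardinal, the main case
being $\kappa=\omega_1$. Intervals of ordinals carry the order topology, and
$0$ is not counted as a limit ordinal. The one-point compactification of a
discrete space of cardinality $\kappa$ is denoted by $\bA(\kappa)$. Suppose
that $D$ is a set of cardinality $\kappa$ in a Hausdorff space, $a\notin D$,
and every neighborhood of $a$ contains all but finitely many points of $D$.
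Then $D\cup\{a\}$ is a continuous injective image of the compact space
$\bA(\kappa)$, hence a copy of it.

Let $Z$ be a set and let $\emptyset\ne\cA\subset X\times Z$ be preordered by
$\preceq$. For $w=(x,z)\in\cA$ put $p(w):=x$ and
$S(w):=\{w'\in\cA\mid w'\preceq w\}$. A family $(w_\alpha)$ indexed by
ordinals is decreasing if $w_\beta\preceq w_\alpha$ for $\alpha\le\beta$. We
use the following conditions, keeping the labels of \cite{HZ} where they
exist. Lower bounds are taken in $\cA$.

\begin{description}
\item[(Ca)] For every decreasing sequence $(w_n)$, the sequence $(p(w_n))$ is
Cauchy.
\item[(Cb)] Every decreasing sequence has a lower bound.
\item[(Cb$_\kappa$)] Every decreasing family $(w_\alpha)_{\alpha<\lambda}$
with $\lambda<\kappa$ has a lower bound.
\item[(C0)] Both (Ca) and (Cb) hold.
\item[(C'0)] Every decreasing sequence $(w_n)$ has a lower bound $w$ with
$p(w_n)\to p(w)$.
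\item[(C1)] Every decreasing sequence $(w_n)$ with $(p(w_n))$ Cauchy has a
lower bound.
\item[(M)] For every $w\in\cA$ there is $\overline w\in S(w)$ with
$p(S(\overline w))=\{p(\overline w)\}$.
\end{description}

Thus \cite[Th.~3.7]{HZ} says that (C0) implies (M) when $X$ is metric. Since
countable limit ordinals have cofinal sequences, (Cb) is equivalent to
(Cb$_{\omega_1}$). A preorder on $X$ is viewed as one on $X\times\{0\}$. In
this case (C0) and (C'0) are called (A0) and (A'0).

The Brezis--Browder principle \cite{BB} states the following: if (Cb) holds
and $\phi:\cA\to\R$ is increasing and bounded below, then each $S(w)$ contains
some $\overline w$ such that $\phi$ is constant on $S(\overline w)$. We apply
it to a function familiar from utility theory \cite{Rad}.

\begin{lemma}\label{l-stab}
Assume \emph{(Cb)}. Let $E$ be a second countable space and let
$T:\cA\to2^E$ be increasing or decreasing with respect to inclusion. Then each
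$S(w)$ contains some $\overline w$ such that $\cl T(\cdot)$ is constant on
$S(\overline w)$.
\end{lemma}

\begin{proof}
Let $(B_n)_{n\ge1}$ be a base of $E$ and put
$N(w):=\{n\mid B_n\cap T(w)\neq\emptyset\}$. One of the bounded functions
$w\mapsto\pm\sum_{n\in N(w)}2^{-n}$ is increasing; take $\overline w$ from the
Brezis--Browder principle. For $w'\preceq\overline w$ the sets $N(w')$ and
$N(\overline w)$ are nested and give the same sum, so they are equal. Hence
$\cl T(w')=\cl T(\overline w)$.
\end{proof}

The \emph{reverse order} of an injective family
$(x_\alpha)_{\alpha<\kappa}\subset X$ is the partial order on $X$ given by
\[
x\preceq x'\quad:\Longleftrightarrow\quad x=x'\ \text{ or }\
(x,x')=(x_\beta,x_\alpha)\text{ for some }\alpha<\beta .
\]
It satisfies (Cb$_\kappa$), because $\kappa$ is regular, and it violates (M).
Each of its decreasing sequences either is eventually constant or arises from
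a sequence $(x_{\alpha_n})$ with $\alpha_1<\alpha_2<\cdots$ by repeating each
term finitely often.

Call a family $(x_\alpha)_{\alpha<\kappa}\subset X$ \emph{regulated} if
$(x_{\alpha_n})_{n\ge1}$ is Cauchy whenever $\alpha_1<\alpha_2<\cdots$.

\begin{lemma}\label{l-reg}
Let $(x_\alpha)_{\alpha<\kappa}$ be regulated.

\emph{(i)} For each limit ordinal $\lambda\le\kappa$, the net
$(x_\alpha)_{\alpha<\lambda}$ has a limit $g(\lambda)\in\widehat X$. Setting
$g(\alpha):=x_\alpha$ at all other ordinals, one obtains a continuous map
$g:[0,\kappa]\to\widehat X$.

\emph{(ii)} For each sequence $(U_j)_{j\ge1}\subset\cU$ there are finitely
many ordinals $\kappa=\gamma_0>\gamma_1>\dots>\gamma_m=0$ such that
$P_j:=\{x_\alpha\mid\gamma_j\le\alpha<\gamma_{j-1}\}$ is $U_j$--small for
$1\le j\le m$.
\end{lemma}

\begin{proof}
(i) Suppose that, for some $U\in\cU$, no tail of
$(x_\alpha)_{\alpha<\lambda}$ is $U$--small. Then we can choose
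$\alpha_1<\alpha_2<\dots<\lambda$ with
$(x_{\alpha_{2n-1}},x_{\alpha_{2n}})\notin U$ for all $n$, a contradiction. So
the net is Cauchy and $g(\lambda)$ exists.

Continuity has to be checked only at a limit ordinal $\lambda$. Given a closed
neighborhood $V$ of $g(\lambda)$, take $\beta<\lambda$ with $x_\alpha\in V$
for $\beta<\alpha<\lambda$. As $V$ is closed, $g(\alpha)\in V$ for
$\beta<\alpha\le\lambda$. Closed neighborhoods form a local base, so $g$ is
continuous.

(ii) Suppose that $\gamma_{j-1}>0$ has been chosen. If it is a successor, let
$\gamma_j$ be its predecessor. If it is a limit, (i) gives
$\gamma_j<\gamma_{j-1}$ for which $P_j$ is $U_j$--small. A strictly decreasing
sequence of ordinals is finite, so $0$ is reached.
\end{proof}

A \emph{$\kappa$--obstruction} for $X$ is a copy of $[0,\kappa)$ or of
$\bA(\kappa)$ in $\widehat X$ whose isolated points belong to $X$. The next
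proof adapts the standard fact that a continuous map from $[0,\kappa)$ into a
Hausdorff space is constant or injective on a closed unbounded set.

\begin{proposition}\label{p-obs}
The space $X$ has a $\kappa$--obstruction if and only if it contains an
injective regulated family $(x_\alpha)_{\alpha<\kappa}$. Given such a family,
with $g$ as in Lemma \ref{l-reg}, the obstruction can be found in
$g([0,\kappa))$. If $g$ is injective on $[0,\kappa)$, it can be taken to be a
copy of $[0,\kappa)$.
\end{proposition}

\begin{proof}
Suppose that an obstruction exists. If it is the image of an embedding
$h:[0,\kappa)\to\widehat X$, put $x_\alpha:=h(\alpha+1)$. If it is a copy of
$\bA(\kappa)$, let $(x_\alpha)$ list its isolated points without repetition.
In both cases $(x_{\alpha_n})$ converges in $\widehat X$ whenever
$\alpha_1<\alpha_2<\cdots$, so the family is regulated.

Conversely, let $(x_\alpha)$ be injective and regulated. Put $a:=g(\kappa)$
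and $C:=\{\alpha<\kappa\mid g(\alpha)=a\}$. The set $C$ is closed in
$[0,\kappa)$.

\emph{Case 1: $C$ is unbounded.} For $\xi<\kappa$ choose recursively
$c_\xi\in C$ greater than all $\sigma_\eta$ with $\eta<\xi$, and then a
successor ordinal $\sigma_\xi$ with $c_\xi<\sigma_\xi<\kappa$ and
$x_{\sigma_\xi}\ne a$. This is possible since $\kappa$ is regular and the
family is injective. If $\xi_1<\xi_2<\cdots$, then
$c_{\xi_n}<\sigma_{\xi_n}<c_{\xi_{n+1}}$. The common supremum $\lambda$ of
these two sequences is less than $\kappa$ and lies in $C$, whence
\[
x_{\sigma_{\xi_n}}=g(\sigma_{\xi_n})\to g(\lambda)=a .
\]
Every infinite set of ordinals contains a strictly increasing sequence.
Therefore each neighborhood of $a$ contains all but finitely many
$x_{\sigma_\xi}$, and $\{x_{\sigma_\xi}\mid\xi<\kappa\}\cup\{a\}$ is the
required copy of $\bA(\kappa)$.

\emph{Case 2: $C$ is bounded.} This includes the case in which $g$ is
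injective on $[0,\kappa)$. Every fiber $\{\alpha<\kappa\mid g(\alpha)=y\}$ is
now bounded, since for an unbounded fiber continuity at $\kappa$ would give
$y=a$. Define $e(\xi)<\kappa$ for $\xi<\kappa$ as follows. Let $e(0)$ be a
successor ordinal above $C$. Let $e(\xi+1)$ be a successor ordinal strictly
above the fiber containing $e(\xi)$. At limit ordinals take suprema.

With $e(\kappa):=\kappa$, the map $e$ is strictly increasing and continuous on
$[0,\kappa]$. For $\xi<\eta<\kappa$ we have $e(\eta)\ge e(\xi+1)$, so
$g(e(\eta))\ne g(e(\xi))$; also $g(e(\xi))\ne a$. Thus $g\circ e$ is a
continuous injection of the compact space $[0,\kappa]$, hence an embedding.
Its restriction to $[0,\kappa)$ sends isolated points into $X$, because $e$
sends them to successor ordinals.
\end{proof}

\section{The minimal element theorem in uniform spaces}

We can now prove the main result.

\begin{theorem}\label{t-main}
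Let $X$ be a uniform space and $\kappa$ a regular uncountable cardinal. The
following assertions are equivalent:

\emph{(i)} $X$ has no $\kappa$--obstruction;

\emph{(ii)} for every set $Z$, every nonempty preordered set
$\cA\subset X\times Z$ satisfying \emph{(Ca)} and \emph{(Cb$_\kappa$)}
satisfies \emph{(M)};

\emph{(iii)} every partial order on $X$ satisfying \emph{(Ca)} and
\emph{(Cb$_\kappa$)} satisfies \emph{(M)}.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Suppose that (M) fails at $w_0$. Then every
$w\in S(w_0)$ has a predecessor with a different first component. Using
(Cb$_\kappa$) at limit stages, we obtain a decreasing family
$(w_\alpha)_{\alpha<\kappa}$ such that the points $x_\alpha:=p(w_\alpha)$
satisfy $x_{\alpha+1}\ne x_\alpha$ for all $\alpha$. By (Ca), $(x_\alpha)$ is
regulated.

At most one of the sets $J_x:=\{\alpha\mid x_\alpha=x\}$ is unbounded.
Otherwise, some strictly increasing sequence of indices would give a sequence
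alternating between two distinct points, and this is not Cauchy. Consequently,
$J:=\{\alpha\mid J_{x_\alpha}\text{ is bounded}\}$ contains $\alpha$ or
$\alpha+1$ for every $\alpha<\kappa$. By regularity of $\kappa$, we can choose
recursively $\alpha_\xi\in J$, $\xi<\kappa$, strictly above
$\bigcup_{\eta<\xi}J_{x_{\alpha_\eta}}$. The family
$(x_{\alpha_\xi})_{\xi<\kappa}$ is injective and regulated. By Proposition
\ref{p-obs}, this contradicts (i).

(ii) $\Rightarrow$ (iii). Take $Z:=\{0\}$.

(iii) $\Rightarrow$ (i). If there is an obstruction, Proposition \ref{p-obs}
gives an injective regulated family. Its reverse order satisfies (Ca) and
(Cb$_\kappa$), but not (M).
\end{proof}

\begin{corollary}\label{c-seq}
The implication \emph{(C0)} $\Rightarrow$ \emph{(M)} holds for all $Z$ and all
$(\cA,\preceq)$ if and only if $X$ has no $\omega_1$--obstruction. For
sequentially complete $X$, this means that $X$ contains no copy of
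$[0,\omega_1)$ and no copy of $\bA(\omega_1)$.
\end{corollary}

\begin{proof}
Take $\kappa:=\omega_1$. Each point of an $\omega_1$--obstruction is the limit
of a sequence of its isolated points. So the obstruction lies in $X$ when $X$
is sequentially complete.
\end{proof}

\begin{remark}{\rm
(a) Neither $[0,\omega_1)$ nor $\bA(\omega_1)$ is metrizable. Hence Corollary
\ref{c-seq} contains \cite[Th.~3.7]{HZ}. It also applies to every space
without an uncountable discrete subspace, and to every first countable compact
space. For the latter, note that $\bA(\omega_1)$ is not first countable, while
a copy of $[0,\omega_1)$ would be sequentially compact, hence closed, hence
compact.

(b) There is no $\kappa$--obstruction if $\kappa>\operatorname{card}X$. Thus
(Ca) implies (M) in every uniform space when all well-ordered decreasing
families have lower bounds. This is the principle behind the results stated
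for nets. Theorem \ref{t-main} identifies the least $\kappa$ for which
families of length less than $\kappa$ suffice.

(c) Neither forbidden space can be omitted. Both are sequentially complete,
and neither contains a copy of the other: the first is first countable, and
the second has only one nonisolated point.}
\end{remark}

Conditions (C'0) and (A'0) involve only the topology. In metric spaces both
imply (M); see \cite[Cors.~3.9, 3.11]{HZ} and \cite[Lem.~2.2]{LiuNg}. In
general their ranges of validity differ.

\begin{theorem}\label{t-top}
Let $X$ be a completely regular Hausdorff space.

\emph{(i)} \emph{(C'0)} implies \emph{(M)} for all $Z$ and all
$(\cA,\preceq)$ if and only if $X$ contains no copy of $[0,\omega_1)$ and no
copy of $\bA(\omega_1)$.

\emph{(ii)} \emph{(A'0)} implies \emph{(M)} for all preorders on $X$ if and
only if $X$ contains no copy of $[0,\omega_1)$.
\end{theorem}

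\begin{proof}
Fix a uniformity inducing the topology. Then (C'0) implies (C0).

(i) Suppose that (C'0) holds and (M) fails. The proof of Theorem \ref{t-main}
gives an injective regulated family of length $\omega_1$ which is the
projection of a decreasing family. By (C'0), it converges in $X$ along each
strictly increasing sequence of indices. Hence $g([0,\omega_1))\subset X$, and
Proposition \ref{p-obs} gives one of the two copies in $X$.

Conversely, either copy yields a continuous map $h:[0,\omega_1)\to X$ with
$h(\alpha+1)\ne h(\alpha)$ for all $\alpha$. For $[0,\omega_1)$ take the
embedding. For a copy $\{a_\alpha\mid\alpha<\omega_1\}\cup\{a\}$ of
$\bA(\omega_1)$ with nonisolated point $a$, put $h(\alpha):=a$ at limit
ordinals and $h(\alpha):=a_\alpha$ elsewhere. Order
$\cA:=\{(h(\alpha),\alpha)\mid\alpha<\omega_1\}$ by reversing the order of the
second components. Taking suprema shows that (C'0) holds, but (M) fails.

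(ii) Suppose that (A'0) holds and (M) fails at $x_0$. The preorder is
antisymmetric, since $x\preceq x'\preceq x$ makes $x,x',x,x',\dots$
convergent. Construct a decreasing family $(x_\alpha)_{\alpha<\omega_1}$ as
follows. Take $x_{\alpha+1}\in S(x_\alpha)\setminus\{x_\alpha\}$. At a limit
$\lambda$, choose a strictly increasing sequence $(\alpha_n)$ with supremum
$\lambda$ and put $x_\lambda:=\lim x_{\alpha_n}$. By (A'0), this limit exists
and lies below all earlier terms. The family is regulated, and it is injective
by antisymmetry. Moreover, $g(\alpha)=x_\alpha$ for all $\alpha<\omega_1$.
Proposition \ref{p-obs} gives a copy of $[0,\omega_1)$ in $X$.

Conversely, the reverse order of an embedding of $[0,\omega_1)$ satisfies
(A'0) but not (M).
\end{proof}

In vector spaces, neither the completion nor the ordinal space has to be
examined.

\begin{corollary}\label{c-tvs}
A separated topological vector space $X$ satisfies the assertions of Theorem
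\ref{t-main} if and only if it contains no copy of $\bA(\kappa)$. In
particular, \emph{(C0)} implies \emph{(M)} whenever the compact subsets of $X$
are metrizable.
\end{corollary}

\begin{proof}
A copy of $\bA(\kappa)$ in $X$ is an obstruction. Conversely, given an
obstruction, take an injective regulated family $(x_\alpha)_{\alpha<\kappa}$
and put $u_\alpha:=x_{\alpha+1}-x_\alpha\ne0$. By Lemma \ref{l-reg}~(ii) with
constant $(U_j)$, each neighborhood of $0$ contains $u_\alpha$ for all but
finitely many $\alpha$. In particular, each value is taken only finitely
often. So $\{u_\alpha\mid\alpha<\kappa\}\cup\{0\}$ is a copy of $\bA(\kappa)$.
\end{proof}

The topological facts in the following examples are classical. They make the
criterion explicit.

\begin{example}\label{e-spaces}{\rm
(a) Let $X$ be a Banach space with its weak topology. \emph{Then (C0) always
implies (M) if and only if every weakly compact subset of $X$ is separable.}
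Sufficiency holds because $\bA(\omega_1)$ is compact and nonseparable. For
necessity, recall that the closed span of a weakly compact set has a
Markushevich basis $(e_\gamma,e_\gamma^*)$ for which $\{e_\gamma\}\cup\{0\}$
is weakly compact (\cite{AL}; see \cite[Ch.~13]{FHHMZ}). Each $e_\gamma$ is
isolated in this set. So the set contains a copy of $\bA(\omega_1)$ when the
span is nonseparable.

In contrast, \emph{(A'0) implies (M) in every Banach space with its weak
topology}. Indeed, $[0,\omega_1)$ is countably compact and not compact,
whereas weakly countably compact sets are weakly compact by Eberlein's
theorem. Thus, in a nonseparable Hilbert space with its weak topology, (A'0)
implies (M) but (A0) does not.

(b) Let $T$ be a compact Hausdorff space and let $X:=C(T)$ carry the topology
of pointwise convergence. \emph{Then (C0) always implies (M) if and only if
every disjoint family of nonempty open subsets of $T$ is countable.} An
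uncountable disjoint family supports nonzero functions which, together with
$0$, give a copy of $\bA(\omega_1)$.

For the converse we follow Rosenthal \cite{Ros}. Translate a copy of
$\bA(\omega_1)$ to the form $\{x_\alpha\}\cup\{0\}$ with nonisolated point
$0$. For some $\varepsilon>0$, uncountably many sets
$G_\alpha:=\{|x_\alpha|>\varepsilon\}$ are nonempty, and each point lies in
only finitely many of them. The points lying in at most $n$ of them form a
closed set. By Baire's theorem, each nonempty open set has a nonempty open
subset on which this number is bounded. A point maximizing it there has an
open neighborhood in that subset which meets only finitely many $G_\alpha$.
Hence a maximal disjoint family of nonempty open sets, each meeting finitely
many $G_\alpha$, has dense union. This family must be uncountable.

For instance, the minimal element theorem holds for $T=\{0,1\}^J$ with any set
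$J$. If $\operatorname{card}J>2^{\aleph_0}$, then $T$ is nonseparable, so
$\{0\}$ is not a $G_\delta$ in $X$. In that case $X$ admits no coarser
metrizable topology to which \cite[Th.~3.7]{HZ} could be applied.

(c) The space $\R^J$ satisfies the assertions of Theorem \ref{t-main} exactly
when $\operatorname{card}J<\kappa$. In this case it has a base of cardinality
less than $\kappa$, hence no discrete subspace of cardinality $\kappa$.
Otherwise, $\kappa$ unit vectors and $0$ form a copy of $\bA(\kappa)$.}
\end{example}

\section{Metric spaces without the Cauchy condition}

In this section $(X,d)$ is a metric space. Consider two consequences of (Ca):

\begin{description}
\item[(Cs)] There is no decreasing family $(w_\alpha)_{\alpha<\omega_1}$ with
$\inf_{\alpha\ne\beta}d(p(w_\alpha),p(w_\beta))>0$.
\item[(Cn)] For every decreasing sequence $(w_n)$, the sequence $(p(w_n))$ has
at most one cluster point in $X$.
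\end{description}

Condition (Cs) is automatic if $X$ is separable. It also holds if the
projection of each decreasing sequence has a Cauchy subsequence.

\begin{theorem}\label{t-metric}
Assume \emph{(Cb)} and \emph{(Cs)}. For every $w\in\cA$ there are
$\overline w\in S(w)$ and a closed separable set $T\subset X$ such that, for
all $w'\in S(\overline w)$:

\emph{(i)} $\cl p(S(w'))=T$;

\emph{(ii)} for every sequence $(t_n)\subset T$ there is a decreasing sequence
$(w_n)\subset S(w')$ with $d(p(w_n),t_n)\to0$.
\end{theorem}

\begin{proof}
We first show that $p(S(w^*))$ is separable for some $w^*\in S(w)$. Suppose
not, and put $w_0:=w$. Let $0<\alpha<\omega_1$ and assume that a decreasing
family $(w_\beta)_{\beta<\alpha}$ has been chosen. By (Cb) it has a lower
bound $u$. Since $p(S(u))$ is nonseparable, it is not contained in the closure
of a countable set. So there is $w_\alpha\in S(u)$ with
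\[
r_\alpha:=\inf\nolimits_{\beta<\alpha}d(p(w_\alpha),p(w_\beta))>0 .
\]
For some $k\ge1$ we have $r_\alpha\ge1/k$ for uncountably many $\alpha$. The
corresponding subfamily contradicts (Cs).

The set $S(w^*)$ inherits (Cb). Apply Lemma \ref{l-stab} to it, with
$E:=\cl p(S(w^*))$ and the map $u\mapsto p(S(u))$. This gives $\overline w$
and $T$ satisfying (i). For (ii), start from $w_0:=w'$ and use (i) to choose
successively $w_n\in S(w_{n-1})$ with $d(p(w_n),t_n)<1/n$.
\end{proof}

\begin{corollary}\label{c-metric}
\emph{(i)} Conditions \emph{(Cb)}, \emph{(Cs)} and \emph{(Cn)} imply
\emph{(M)}.

\emph{(ii)} Conditions \emph{(Cb)} and \emph{(Cn)} imply \emph{(M)} for all
$Z$ and all $(\cA,\preceq)$ if and only if $X$ is separable.
\end{corollary}

\begin{proof}
(i) If $T$ had two distinct points $a,b$, Theorem \ref{t-metric}~(ii) for the
sequence $a,b,a,b,\dots$ would contradict (Cn). So $T$ is a singleton.

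(ii) Sufficiency follows from (i). A nonseparable metric space contains a
family $(x_\alpha)_{\alpha<\omega_1}$ whose mutual distances are bounded away
from $0$. Its reverse order satisfies (Cb) and (Cn), but not (M).
\end{proof}

\begin{remark}{\rm
Corollary \ref{c-metric}~(i) contains \cite[Th.~3.7]{HZ}, and its hypothesis
is strictly weaker. For example, take the nonnegative functions in $C[0,1]$
with the supremum metric and the pointwise order. A cluster point of a
decreasing sequence must be its pointwise infimum, so (Cn) holds, as do (Cb)
and (Cs). But the decreasing sequence $(t^n)$ is not Cauchy.}
\end{remark}

For preorders on $X$ with the usual closedness property, (Cn) can be dropped
as well.

\begin{corollary}\label{c-closed}
Let a preorder on $X$ satisfy \emph{(Cb)} and \emph{(Cs)}, and assume that the
limit of every convergent decreasing sequence is a lower bound for it. Then
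for every $x\in X$ there is $\overline x\preceq x$ such that
$x'\preceq\overline x$ implies $\overline x\preceq x'$.
\end{corollary}

\begin{proof}
Take $\overline x$ and $T$ from Theorem \ref{t-metric}, and let
$x'\preceq\overline x$. As $\overline x\in T$, some decreasing sequence
$(x_n)\subset S(x')$ converges to $\overline x$. Hence
$\overline x\preceq x_1\preceq x'$.
\end{proof}

This extends \cite[Cor.~3.12]{HZ}, whose assumptions also force antisymmetry
and convergence of all decreasing sequences.

\section{Ekeland's Variational Principles for Gauges and Set Relations}

Let $X$ again be a uniform space. To characterize the validity of Ekeland's
principle, we have to realize the obstructions by orders of Ekeland's type.

\begin{lemma}\label{l-gauge}
Let $(x_\alpha)_{\alpha<\omega_1}$ be an injective regulated family with range
$L$. There are uniformly continuous pseudometrics $q_i$ on $X$ and functions
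$f_i:X\to[0,+\infty]$, $i\in I$, such that:

\emph{(i)} every $U\in\cU$ contains $\{q_i<\varepsilon\}$ for some $i\in I$
and $\varepsilon>0$;

\emph{(ii)} $f_i$ is finite exactly on $L$, and each nonempty set
$\{f_i\le t\}$, $t\in\R$, has the form $\{x_\alpha\mid\alpha\ge\gamma\}$;

\emph{(iii)} $f_i(x_\beta)+q_i(x_\alpha,x_\beta)\le f_i(x_\alpha)$ whenever
$\alpha\le\beta$.
\end{lemma}

\begin{proof}
Let $I$ consist of the pairs $i=(q,\varepsilon)$, where $q\le1$ is a uniformly
continuous pseudometric and $\varepsilon>0$. For such a pair, Lemma
\ref{l-reg}~(ii) partitions $L$ into sets $P_1,\dots,P_m$ with
$\operatorname{diam}_qP_j\le2^{-j}\varepsilon$. Put $c(u,v):=0$ if $u$ and $v$
lie in the same $P_j$, and $c(u,v):=q(u,v)$ otherwise. Define
\[
q_i(x,x'):=\inf\Big\{\sum_{k=1}^nc(u_{k-1},u_k)\ \Big|\ n\ge1,\
u_0=x,\ u_n=x',\ u_k\in X\Big\}.
\]
This is a pseudometric, $q_i\le q$, and $q_i$ vanishes on each
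$P_j\times P_j$.

We claim that $q\le q_i+\varepsilon$. Given $u_0,\dots,u_n$, delete, for
$j=1,\dots,m$ in turn, all terms strictly between the first and the last term
lying in $P_j$. This keeps the endpoints and does not increase the sum. In the
remaining list, at most one step has both ends in any given $P_j$. Replacing
$c$ by $q$ therefore adds at most $\sum_j2^{-j}\varepsilon\le\varepsilon$ to
the sum, and the triangle inequality proves the claim. Hence
$\{q_i<\varepsilon\}\subset\{q<2\varepsilon\}$. The latter sets form a base of
entourages, so (i) holds.

Put $f_i:=j$ on $P_j$ and $f_i:=+\infty$ outside $L$. Then (ii) holds. Let
$\alpha\le\beta$. If $x_\alpha$ and $x_\beta$ lie in the same $P_j$, then
(iii) is an equality. Otherwise,
$f_i(x_\alpha)-f_i(x_\beta)\ge1\ge q_i(x_\alpha,x_\beta)$.
\end{proof}

\begin{theorem}\label{t-gauge}
For a sequentially complete uniform space $X$, the following assertions are
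equivalent:

\emph{(i)} $X$ contains no copy of $[0,\omega_1)$;

\emph{(ii)} whenever $(q_i)_{i\in I}$ is a family of pseudometrics generating
the uniformity, the functions $f_i:X\to\R\cup\{+\infty\}$ are bounded below
and sequentially lower semicontinuous, and $f_i(x_0)<+\infty$ for all $i$,
there is $\overline x\in X$ such that
\begin{gather*}
\forall i\in I:\ f_i(\overline x)+q_i(\overline x,x_0)\le f_i(x_0),\\
\forall x\ne\overline x,\ \exists i\in I:\
f_i(\overline x)<f_i(x)+q_i(x,\overline x).
\end{gather*}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Let $X_0$ be the set on which all $f_i$ are finite.
For $x,x'\in X_0$ write $x\preceq x'$ if $f_i(x)+q_i(x,x')\le f_i(x')$ for all
$i$. If $(x_n)$ is decreasing, then each $(f_i(x_n))_n$ converges. So $(x_n)$
is Cauchy and has a limit $x\in X$. For all $i$ and $n$,
\[
f_i(x)+q_i(x,x_n)\le\liminf_{m\to\infty}\big[f_i(x_m)+q_i(x_m,x_n)\big]
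\le f_i(x_n).
\]
Thus (A'0) holds on $X_0$, and Theorem \ref{t-top}~(ii) gives $\overline x$.
For $x\notin X_0$ the required strict inequality is automatic.

(ii) $\Rightarrow$ (i). An embedding $\alpha\mapsto x_\alpha$ of
$[0,\omega_1)$ is an injective regulated family. Take $q_i$ and $f_i$ from
Lemma \ref{l-gauge}. The $q_i$ generate the uniformity. The sets
$\{x_\alpha\mid\alpha\ge\gamma\}$ are sequentially compact, hence sequentially
closed, so the $f_i$ are sequentially lower semicontinuous. The first
conclusion in (ii) forces $\overline x=x_\alpha$ for some $\alpha$. The second
then fails for $x:=x_{\alpha+1}$.
\end{proof}

\begin{remark}{\rm
For countable $I$ the space is metrizable, and one recovers the gauge
principle for lower semicontinuous functions in \cite[Th.~5]{TurG}. For
arbitrary $I$, principles of this form are known when completeness and
semicontinuity are assumed for nets; see \cite{Val,Miz,Ham}. Theorem
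\ref{t-gauge} says exactly when sequences suffice.}
\end{remark}

We turn to the setting of \cite[Sect.~5]{HZ}. Let $Y$ be a separated
topological vector space, $K\subset Y$ a proper convex cone, and $K^+$ the set
of continuous linear functionals which are nonnegative on $K$. Let
$F:X\times X\rightrightarrows K$ satisfy
\[
0\in F(x,x),\qquad F(x,x')+F(x',x'')\subset F(x,x'')+K
\qquad\forall x,x',x''\in X.
\]
Let $\cA\ne\emptyset$ consist of pairs $(x,A)$ with $x\in X$ and
$\emptyset\ne A\subset Y$, and let $Y_\cA$ be the union of these sets $A$. The
relation
\[
(x,A)\preceq_F(x',A')\quad:\Longleftrightarrow\quad A'\subset A+F(x,x')+K
\]
is a preorder on $\cA$, and it implies $A'\subset A+K$. For $U\in\cU$ put
$F_U:=\bigcup\{F(x,x')\mid(x,x')\notin U\}$, and consider the condition

\begin{description}
\item[(B)] For every $U\in\cU$ and every sequence $(v_n)\subset F_U$ there is
$z^*\in K^+$ such that $\inf z^*(Y_\cA)>-\infty$ and
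$\sum_{n\ge1}z^*(v_n)=+\infty$.
\end{description}

This is modelled on Qiu's compatibility condition \cite{Qiu}, which requires
$\limsup z^*(v_n)>0$. For metric $X$, (B) follows from the assumptions of
\cite[Th.~5.4]{HZ}, and also from those of \cite[Th.~5.8 (ii), (iii)]{HZ}.

\begin{theorem}\label{t-set}
A uniform space $X$ has no $\omega_1$--obstruction if and only if, for all
$Y$, $K$, $F$, $\cA$ as above, \emph{(B)} and \emph{(C1)} imply \emph{(M)} for
$(\cA,\preceq_F)$.
\end{theorem}

\begin{proof}
Assume that there is no obstruction. By Corollary \ref{c-seq}, it is enough to
derive (Ca) from (B). Let $((x_n,A_n))$ be decreasing with $(x_n)$ not Cauchy.
There are $U\in\cU$ and $n_1<m_1<n_2<m_2<\cdots$ with
$(x_{m_k},x_{n_k})\notin U$. Then
\[
A_{n_k}\subset A_{m_k}+F_U+K\subset A_{n_{k+1}}+F_U+K .
\]
Starting with $y_1\in A_{n_1}$, choose $y_{k+1}\in A_{n_{k+1}}$ and
$v_k\in F_U$ such that $y_k\in y_{k+1}+v_k+K$. For each $z^*\in K^+$ which is
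bounded below on $Y_\cA$, summation gives
$\sum_kz^*(v_k)\le z^*(y_1)-\inf z^*(Y_\cA)<+\infty$. This contradicts (B).

Conversely, given an obstruction, take an injective regulated family
$(x_\alpha)_{\alpha<\omega_1}$ and $q_i$, $f_i$ from Lemma \ref{l-gauge}. Let
$Y:=\R^I$ with the product topology, $K:=\R_+^I$, and
\[
F(x,x'):=\{(q_i(x,x'))_{i\in I}\},\qquad
w_\alpha:=\big(x_\alpha,\{(f_i(x_\alpha))_{i\in I}\}\big),\qquad
\cA:=\{w_\alpha\mid\alpha<\omega_1\}.
\]
Since $Y_\cA\subset K$, Lemma \ref{l-gauge}~(i) gives (B) with a coordinate
functional. By Lemma \ref{l-gauge}~(iii), $w_\beta\preceq_Fw_\alpha$ for
$\alpha\le\beta$. So every countable subset of $\cA$ has a lower bound and
(C1) holds, while (M) fails.
\end{proof}

Condition (M) says nothing about the set component. For separable metrizable
$Y$ this component can be made minimal too.

\begin{proposition}\label{p-true}
Let $Y$ be separable and metrizable, and let $(\cA,\preceq_F)$ satisfy
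\emph{(Cb)} and \emph{(M)}. Then below each element of $\cA$ there is
$(\overline x,\overline A)\in\cA$ such that
\[
\cA\ni(x',A')\preceq_F(\overline x,\overline A)\quad\Longrightarrow\quad
x'=\overline x\ \text{ and }\ \cl(A'+K)=\cl(\overline A+K).
\]
If all the sets $A+K$ are closed, then $(\overline x,\overline A)$ is minimal
for $\preceq_F$, that is, it lies below each of its predecessors.
\end{proposition}

\begin{proof}
By (M), below the given element there is $w$ such that $p$ is constant on
$S(w)$. Apply Lemma \ref{l-stab} to $S(w)$ and the decreasing map
$(x,A)\mapsto A+K$. In the closed case we get $A'\subset\overline A+K$. Since
$0\in F(\overline x,\overline x)$, this gives
$(\overline x,\overline A)\preceq_F(x',A')$.
\end{proof}

\begin{remark}{\rm
Proposition \ref{p-true} applies under the assumptions of
\cite[Ths.~5.1, 5.4, 5.8]{HZ}, as well as under the sufficient conditions of
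Corollary \ref{c-metric} and Theorem \ref{t-set}. It gives
$\inf z^*(A')=\inf z^*(\overline A)$ for all $z^*\in K^+$ simultaneously. In
\cite[Th.~5.1 (ii)]{HZ}, where $Y$ is arbitrary, such minimality is obtained
for one functional, subject to positivity and boundedness assumptions.}
\end{remark}

\begin{example}{\rm
Proposition \ref{p-true} fails in every nonseparable normed space $Y$. Take
$z^*\in Y^*$ and $k^0\in Y$ with $z^*(k^0)=1$, and put $K:=\R_+k^0$. Choose
$(y_\alpha)_{\alpha<\omega_1}\subset\ker z^*$ with mutual distances bounded
away from $0$, and let $A_\alpha:=\{y_\beta\mid\beta\le\alpha\}$. Since $Y$ is
the topological direct sum of $\ker z^*$ and $\R k^0$, the sets $A_\alpha+K$
are closed and strictly increasing. For $X:=\{0\}$ and $F(0,0):=\{0\}$, the
set $\cA:=\{(0,A_\alpha)\mid\alpha<\omega_1\}$ satisfies (C0) and (M), but has
no $\preceq_F$--minimal element.}
\end{example}

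\end{document}
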